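# One neuron per even mode: the tiers of the Neural Tangent Kernel at small initialisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiefa, Del Debbio and Kenway found that the neural tangent kernel (NTK) of the network used to fit parton distribution functions (PDFs) has a tiered spectrum at small initialisation. They derived its leading 24 eigenvalues from a deep linear approximation. We compute the tiers that lie below. We consider tanh networks with two hidden layers, inputs $(x,\log x)$ and zero initial biases, as the initial weights tend to zero. The modes then become polynomials in $x$ and $\log x$, and each non-constant mode of even degree uses up one hidden neuron. For the NNPDF4.0 architecture, on almost every 50-point grid, we obtain the decay rate of all 400 eigenvalues. They form thirteen tiers, of sizes 8, 16, 32, 24, 48, 1, 20, 64, 40, 40, 10, 86 and 11. In this limit, training with the frozen initial kernel can reconstruct every cubic target from 80 modes, but cannot reconstruct a generic quartic before the last tier. For $k$ outputs, under explicit conditions on the widths and the grid, targets of degree $2m$ avoid such a delay exactly when there are at least $km(m+2)$ hidden neurons. We also prove that wide networks with standard Glorot initialisation have tiers, an observation that had been left unexplained.

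## 1 Introduction

A finite set of measurements does not determine the PDFs of the proton. In a neural network fit such as NNPDF4.0 [1], the remaining freedom is fixed by the architecture, the initialisation and the stopping time. The NTK [2] makes this choice visible. When the kernel is held fixed, training can be solved in closed form, and the spectrum decides which functions enter the fit and when [3,4].

Chiefa, Del Debbio and Kenway [4] carried out this analysis for a fit of eight flavours. For small initial weights they replaced tanh by the identity and obtained 24 modes, spanned by $1$, $x$ and $\log x$ in each flavour. They left two questions open. The first is what happens when higher orders of the activation are kept (Appendix A.2 of Ref. [4]). The second is why a wide network with ordinary Glorot initialisation shows similar tiers (Section 5.5).

A natural guess is that each further order supplies the polynomials of the next degree, so that any target of low degree needs only a few modes. We determine how far this picture extends. For the NNPDF4.0 network it stops at degree three.

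### Our contribution

We study tanh networks with two hidden layers and zero initial biases, in the small-initialisation limit of Ref. [4]. The derivatives with respect to the weights are then odd functions of the input, and those with respect to the biases are even. The even polynomials must therefore be supplied by the biases, which are few.

Theorem 1 gives the resulting rates and multiplicities, up to a degree limited by the first hidden layer and by the grid. Theorem 2 gives the whole spectrum of the NNPDF4.0 network on almost every grid of the size used in Ref. [4]. Theorem 3 answers the question about wide networks.

We then consider training with the NTK frozen at initialisation. Between two tiers, the solution tends to a least-squares fit with a fixed functional form. Theorem 5 is a lower bound on the training time when there are too few neurons, with a sharp threshold. Finally, we give an example in which the error budget of Ref. [4] assigns to the data an uncertainty caused entirely by the initialisation.

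### Related works

The closest mathematical work concerns the flat limit of smooth kernels. Driscoll and Fornberg [5] found polynomial interpolation in this limit. Barthelmé and Usevich [6] derived the grouping of eigenvalues by degree, and Ref. [7] obtained polynomial regression. A non-singular matrix of Taylor coefficients gives one complete group per degree, and our proof for wide networks follows that method. At finite width this matrix is singular, and the layers contribute on different scales. Theorems 1 and 2 deal with both effects.

Spaces of lowest-order Taylor terms go back to de Boor and Ron [8]. Generic Jacobian ranks were used to study polynomial networks in Ref. [9]. A parity obstruction for ReLU networks without biases appears in Ref. [10], and power series for the infinite-width NTK in Ref. [11]. The escape of a trained network from a small initialisation, studied in Ref. [12], is a separate question that we do not address.

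Section 2 fixes the setting. Section 3 presents the spectra, Section 4 their consequences for training, and Section 5 our conclusions. The spectra are derived in Appendices A and B.

## 2 Theoretical framework

### 2.1 Network and initialisation

The network has hidden widths $n_1,n_2$ and $k$ outputs:

$$
f(X)=W^{(3)}\tanh\!\big(W^{(2)}\tanh(W^{(1)}X+b^{(1)})+b^{(2)}\big)+b^{(3)},\qquad X=(x,\log x).
$$

We evaluate it on $N$ distinct points of $(0,1]$, so that $f\in\mathbb R^{kN}$. The Jacobian $J$ is taken at initialisation with respect to all weights and biases. The NTK is $\Theta=JJ^T$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

**Initialisation.** The biases are zero and $(W^{(1)},W^{(2)},W^{(3)})=(\sigma_1A,\sigma_2B,\sigma_3C)$. The *seed* $(A,B,C)$ has independent standard normal entries. As in Ref. [4],

$$
\sigma_1^2=\Big(\frac2{n_1+2}\Big)^{\gamma},\qquad
\sigma_2^2=\Big(\frac2{n_1+n_2}\Big)^{\gamma},\qquad
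\sigma_3^2=\Big(\frac2{n_2+k}\Big)^{\gamma}.
$$

Glorot initialisation is $\gamma=1$. Except when discussing wide networks, we fix the architecture, grid and seed, and let $\gamma\to\infty$. We then assume

$$
\max\{k,2\}\le n_2\le n_1,\qquad 2k\le n_1. \tag{1}
$$

This includes NNPDF4.0, for which $(n_1,n_2,k)=(25,20,8)$. Since $8n_1^2<(n_1+2)^3$, it implies

$$
\sigma_2\le\min\{\sigma_1,\sigma_3\},\qquad \sigma_1^3/\sigma_2^2\to0. \tag{2}
$$

We write $a\asymp b$ if $a/b$ stays between two positive constants, which may depend on the grid and the seed. We write $a\ll b$ if $a/b\to0$. A *tier* is a maximal group of eigenvalues of the same order.

**Preprocessing.** For fixed exponents, the preprocessing factors and the flavour rotation act on $f$ as a linear map, which we absorb into the FK table. This map is injective once the point $x=1$ is removed. Including it in the NTK would therefore change the non-zero eigenvalues on the remaining grid only by bounded factors.

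### 2.2 The analytical solution

The FK table maps $f$ linearly to predictions for the data $Y$, whose covariance is $C_Y$. Set

$$
\mathcal L(f)=\tfrac12\big(Y-(\mathrm{FK})f\big)^TC_Y^{-1}\big(Y-(\mathrm{FK})f\big),\qquad M=(\mathrm{FK})^TC_Y^{-1}(\mathrm{FK}).
$$

With the NTK frozen at initialisation, $f_t=f_0+J\theta_t$, where $\theta_t$ is the gradient flow of $\mathcal L(f_0+J\theta)$ from $\theta_0=0$. In the notation of Ref. [4],

$$
f_t=U(t)f_0+V(t)Y,\qquad U(t)=1-V(t)(\mathrm{FK}).
$$

We use two standard estimates:

$$
\|\theta_t\|^2\le t\,\mathcal L(f_0),\qquad
\mathcal L(f_t)\le\mathcal L(f_0+J\theta)+\frac{\|\theta\|^2}{2t}\quad\text{for all }\theta. \tag{3}
$$

The first follows from $\int_0^t\|\dot\theta\|^2\le\mathcal L(f_0)$. The second follows by integrating the convexity inequality $\frac{d}{dt}\frac12\|\theta_t-\theta\|^2\le\mathcal L(f_0+J\theta)-\mathcal L(f_t)$. Note also that $f_0\to0$ as $\gamma\to\infty$.

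### 2.3 Polynomials on the grid

Let $\mathcal P_d$ be the homogeneous polynomials of degree $d$ in two variables, and $\mathcal P_{\le d}$ all polynomials of degree at most $d$. For any such space we write $\mathcal P^k=\mathbb R^k\otimes\mathcal P$. Then

$$
\dim(\mathcal P_1\oplus\mathcal P_3\oplus\dots\oplus\mathcal P_{2m+1})=(m+1)(m+2),\qquad
\dim(\mathcal P_2\oplus\mathcal P_4\oplus\dots\oplus\mathcal P_{2m})=m(m+2).
$$

We denote evaluation on the grid by $\mathrm{ev}$, and omit it when no confusion can arise. A non-zero element of $\mathcal P_{\le d}$, evaluated at $(e^s,s)$, is an exponential polynomial with fewer than $\dim\mathcal P_{\le d}$ real zeros [13]. Hence, on every grid,

$$
\mathrm{ev}\text{ is injective on }\mathcal P_{\le d}\quad\text{if}\quad N\ge\tfrac12(d+1)(d+2). \tag{4}
$$

## 3 The spectrum beyond the linear regime

### 3.1 Tiers at finite width

In the next two theorems, the eigenspace above each gap between the listed tiers converges. Each tier enlarges the limit by homogeneous polynomials, whose degree is shown in the tables.

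**Theorem 1.** *Assume (1), and let $m\ge1$ satisfy $(m+1)(m+2)\le n_1$ and $(m+1)(2m+3)\le N$. Define*

$$
\mu_j(n)=\min\{n,kj(j+2)\}-\min\{n,k(j^2-1)\}.
$$

*For almost every seed, the leading eigenvalues of $\Theta$ as $\gamma\to\infty$ are as follows.*

| Degree | Order of $\lambda$ | Number |
|---|---|---|
| $0$ | $1$ | $k$ |
| $2j+1$, for $0\le j\le m$ | $\sigma_3^2\sigma_1^{4j+2}$ | $k(2j+2)$ |
| $2j$, for $1\le j\le m$ | $\sigma_3^2\sigma_2^2\sigma_1^{4j}$ | $\mu_j(n_1)$ |
| $2j$, for $1\le j\le m$ | $\sigma_3^2\sigma_2^4\sigma_1^{4j}$ | $\mu_j(n_1+n_2)-\mu_j(n_1)$ |

*All other eigenvalues are $O(\sigma_3^2\sigma_1^{4m+6})$, and hence negligible against those listed. The eigenspace of the listed eigenvalues converges to*

$$
\mathcal V_m=\mathcal P_0^k\oplus\mathcal P_1^k\oplus\mathcal P_3^k\oplus\dots\oplus\mathcal P_{2m+1}^k\oplus\mathcal E,
$$

*where $\mathcal E\subseteq\mathcal P_2^k\oplus\mathcal P_4^k\oplus\dots\oplus\mathcal P_{2m}^k$ has dimension $\min\{n_1+n_2,\,km(m+2)\}$. In particular,*

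$$
\mathcal V_m=\mathcal P^k_{\le2m+1}\iff n_1+n_2\ge km(m+2). \tag{5}
$$

The threshold counts neurons, however many weights connect them. With eight flavours, the quadratics require 24 hidden neurons and the quartics require 64. NNPDF4.0 has 45.

### 3.2 The NNPDF4.0 architecture

Further down the spectrum, the odd functions supplied by the first hidden layer also run out. The non-linearity of the second hidden layer then takes over.

**Theorem 2.** *Let $(n_1,n_2,k)=(25,20,8)$ and $N\in\{49,50\}$. For almost every grid and seed, the spectrum as $\gamma\to\infty$ consists of the following thirteen tiers. In tier $i$ one has $\lambda\asymp\beta_i^{-\gamma}$.*

| Tier $i$ | Degree | Order of $\lambda$ | $\beta_i$ (rounded) | Size | Total |
|---|---|---|---|---|---|
| 1 | 0 | $1$ | $1$ | 8 | 8 |
| 2 | 1 | $\sigma_3^2\sigma_1^2$ | $189$ | 16 | 24 |
| 3 | 3 | $\sigma_3^2\sigma_1^6$ | $3.4\times10^4$ | 32 | 56 |
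| 4 | 2 | $\sigma_3^2\sigma_2^2\sigma_1^4$ | $5.7\times10^4$ | 24 | 80 |
| 5 | 5 | $\sigma_3^2\sigma_1^{10}$ | $6.3\times10^6$ | 48 | 128 |
| 6 | 4 | $\sigma_3^2\sigma_2^2\sigma_1^8$ | $1.0\times10^7$ | 1 | 129 |
| 7 | 4 | $\sigma_3^2\sigma_2^4\sigma_1^8$ | $2.4\times10^8$ | 20 | 149 |
| 8 | 7 | $\sigma_3^2\sigma_1^{14}$ | $1.1\times10^9$ | 64 | 213 |
| 9 | 9 | $\sigma_3^2\sigma_1^{18}$ | $2.1\times10^{11}$ | 40 | 253 |
| 10 | 9 | $\sigma_3^2\sigma_2^2\sigma_1^{16}$ | $3.5\times10^{11}$ | 40 | 293 |
| 11 | 11 | $\sigma_3^2\sigma_2^2\sigma_1^{20}$ | $6.3\times10^{13}$ | 10 | 303 |
| 12 | 11 | $\sigma_3^2\sigma_2^4\sigma_1^{22}$ | $1.9\times10^{16}$ | 86 | 389 |
| 13 | 13 | $\sigma_3^2\sigma_2^4\sigma_1^{26}$ | $3.5\times10^{18}$ | $8N-389$ | $8N$ |

By Theorem 1 with $m=3$, the first eight tiers hold on *every* grid with at least 36 points, including that of Ref. [4]. The deep linear approximation describes tiers 1 and 2. The two groups of eight into which Ref. [4] divides tier 2 decay at the same rate.

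Theorem 2 also shows that $\det\Theta$ is a non-zero analytic function of the weights. On almost every such grid, the initial NTK is therefore almost surely invertible for any fixed $\gamma$. In exact arithmetic its image removes none of the flat directions of $M$.

### 3.3 Why does a wide network have tiers?

**Theorem 3.** *Let $\gamma=1$ and $n_1=n_2=n\to\infty$, with $k$ and the grid fixed. Then, in probability,*

$$
\Theta(x,x')\to\big(5+8xx'+8\log x\log x'\big)\,\mathbb 1_k. \tag{6}
$$

*Let $m\ge0$ satisfy $(m+1)(2m+3)\le N$. The leading eigenvalues form tiers $j=0,\dots,m$, of sizes $k(4j+3)$. Multiplied by $n^{2j}$, those in tier $j$ converge in probability to positive constants, which are equal in consecutive groups of $k$. The remaining eigenvalues are $O(n^{-2m-2})$, and the eigenspace of the listed tiers converges to $\mathcal P^k_{\le2m+1}$, both in probability.*

For $k=8$, eq. (6) gives three groups of eight eigenvalues, followed by a gap of order $n^2$. The cause is the same as at small initialisation. The input dimension stays equal to two as the width grows, so $\sigma_1\to0$ and the kernel is sampled at the small arguments $\sigma_1X$.

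The two networks whose spectra were found to be most alike in Ref. [4] have similar first-layer variances. Width 500 gives $\sigma_1^2=2/502\simeq0.0040$, and the baseline at $\gamma=2$ gives $(2/27)^2\simeq0.0055$.

## 4 Training one tier at a time

### 4.1 Fixed functional forms

We now let the training time $t$ vary with $\gamma$ or $n$, keeping the data fixed.

**Proposition 4.** *Suppose that $f_0\to0$, $t\lambda_r\to\infty$ and $t\lambda_{r+1}\to0$. Suppose also that the leading $r$-dimensional eigenspace converges to a space $\mathcal V$ on which $M$ is positive definite. Then $U(t)f_0\to0$, and $V(t)Y$ converges to the minimiser $f^*$ of $\mathcal L$ on $\mathcal V$.*

*Proof.* The vector $V(t)Y$ is the solution started from zero. Choose $\theta$ of least norm such that $J\theta$ is the projection of $f^*$ onto the leading eigenspace. Then $\|\theta\|^2\le\|f^*\|^2/\lambda_r\ll t$, so (3) gives $\mathcal L(V(t)Y)\le\mathcal L(f^*)+o(1)$.

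By (3) again, the component of $V(t)Y$ outside that eigenspace has squared norm at most $t\lambda_{r+1}\mathcal L(0)\to0$. Positivity of $M$ on $\mathcal V$ now shows that $V(t)Y$ is bounded. Every limit point lies in $\mathcal V$ and minimises $\mathcal L$ there, so it equals $f^*$. This holds for every $Y$, so the matrix $V(t)$ is bounded and $U(t)f_0\to0$. ∎

In the setting of Theorem 3 we have $f_0=O(n^{-1/2})$ in probability. If $M$ is positive definite on $\mathcal P^k_{\le2m+1}$, the analytical solution for $n^{2m}\ll t\ll n^{2m+2}$ therefore tends in probability to a conventional fit. Its form is

$$
x^{1-\delta}(1-x)^{\epsilon}\times\big(\text{polynomial of degree at most }2m+1\text{ in }x\text{ and }\log x\big),
$$

where $\delta$ and $\epsilon$ are the preprocessing exponents.

In the setting of Theorem 1, the same holds when $n_1+n_2\ge km(m+2)$ and

$$
(\sigma_3^2\sigma_2^4\sigma_1^{4m})^{-1}\ll t\ll(\sigma_3^2\sigma_1^{4m+6})^{-1}. \tag{7}
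$$

With noiseless data, every target of degree at most $2m+1$ is then reconstructed, on a timescale whose rate does not depend on the grid.

### 4.2 A lower bound on the training time

Below the threshold (5), the required rate grows without bound as the grid is refined.

**Theorem 5.** *Let $\gamma\to\infty$ and $Y=(\mathrm{FK})f^{\rm in}$, for any fixed FK table.*

*(a) Assume (1) and $n_1+n_2<km(m+2)$. Let $d\ge2m$ satisfy $(d+1)(d+2)/2\le N$, and let $f^{\rm in}\in\mathcal P^k_{\le2m}$ have independent standard normal coefficients. For every fixed seed and $t\ll(\sigma_3^2\sigma_1^{2d+2})^{-1}$,*

$$
\liminf\ \mathbb E\|f_t-f^{\rm in}\|^2\ge c\,\big(km(m+2)-n_1-n_2\big),
$$

*where $c>0$ depends only on $d$ and the grid.*

*(b) For almost every grid and seed in the setting of Theorem 2, every $f^{\rm in}\in\mathcal P^8_{\le4}$ outside a proper linear subspace satisfies*

$$
\liminf\|f_t-f^{\rm in}\|>0\qquad\text{whenever }t\ll\beta_{13}^{\gamma}.
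$$

*If $M$ is positive definite, this rate is sharp: $f_t\to f^{\rm in}$ for $t\gg\beta_{13}^\gamma$. For such $M$ and $f^{\rm in}\in\mathcal P^8_{\le3}$, it suffices that $t\gg\beta_4^\gamma$.*

*Proof.* (a) By (2) and the formulae (8) below, each column of $J$ differs from its Taylor polynomial of degree $d$ in $X$ by $O(\sigma_3\sigma_1^{d+1})$. The first estimate in (3) gives $f_t=\mathrm{ev}(q)+e$, with $q\in\mathcal P^k_{\le d}$ and $\mathbb E\|e\|^2\to0$.

Only the hidden biases contribute non-constant even terms to $q$. Its coefficients in degrees $2,4,\dots,2m$ therefore lie in a subspace of $\mathbb R^{km(m+2)}$ of dimension at most $n_1+n_2$. This subspace does not depend on $f^{\rm in}$. The mean squared distance of a standard normal vector from it is at least $km(m+2)-n_1-n_2$. By (4), evaluation reduces distances by at most a constant factor.

(b) The leading 389-dimensional eigenspace converges to a space $\mathcal V$. By (3), the distance of $f_t$ from that eigenspace tends to zero when $t\ll\beta_{13}^\gamma$. Appendix A.4 shows that $\mathcal V+\mathcal P_4^8=\mathbb R^{8N}$. Since $389<8N$, the space $\mathcal V\cap\mathcal P^8_{\le4}$ is a proper subspace of $\mathcal P^8_{\le4}$. Every target outside it has positive distance from $\mathcal V$.

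For the converse statements, choose $\theta$ as in Proposition 4, with $f^*=f^{\rm in}$ and $r=8N$ or $r=80$. The leading 80-dimensional eigenspace converges to $\mathcal P^8_{\le3}$. In both cases (3) gives $\mathcal L(f_t)\to0$. ∎

For the NNPDF4.0 network, raising the degree of a generic target from three to four thus changes the timescale from about $(5.7\times10^4)^\gamma$ to about $(3.5\times10^{18})^\gamma$. The 19 missing quartic directions have to be imitated on the grid by odd polynomials of degree up to 13.

### 4.3 Where does the uncertainty come from?

The error budget of Ref. [4] attributes the ensemble covariance of $U(t)f_0$ to the initial condition, and that of $V(t)Y$ to the data. As noted there, $V(t)$ itself varies between replicas. An incomplete tier can make this variation the only source of uncertainty.

**Example.** Take the NNPDF4.0 network with $N\ge21$, fixed preprocessing exponents, and $M$ positive definite on $\mathcal P^8_{\le5}$. Take a fixed number of replicas, at least two, with independent seeds and *identical* data $Y$. For $\beta_7^\gamma\ll t\ll\beta_8^\gamma$, Theorem 1 and Proposition 4 show that $U(t)f_0\to0$. They also show that $V(t)Y$ tends to the least-squares fit in $\mathcal V_2$, which has dimension 149.

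The law of $\mathcal V_2$ is invariant under orthogonal transformations of the eight outputs. If $\mathcal V_2$ were almost surely constant, it would be an invariant subspace, and its dimension would be divisible by 8. Hence it depends on the seed.

The linear map from $Y$ to the fit has range $\mathcal V_2$ and is rational in the seed. For $Y$ outside a proper subspace, the fit is therefore a non-constant rational function of the seed, and two replicas differ almost surely. The share of the total variance assigned to the data tends to 100%, although the replicas differ only in their initialisation.

## 5 Conclusions and outlook

At small initialisation, the deep linear modes are the first two tiers of a longer polynomial hierarchy. Under the conditions of Theorem 1, that hierarchy is complete through degree $2m+1$ exactly when the network has at least $km(m+2)$ hidden neurons. The NNPDF4.0 network meets this condition for cubics and fails it for quartics. A wide Glorot network has a complete hierarchy to any fixed degree that the grid resolves.

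These results are asymptotic and concern the kernel at initialisation. We have not estimated the constants, and neighbouring tiers may overlap at moderate $\gamma$. Section 4 does not describe a network whose kernel has evolved, so it does not contradict the baseline numerical results of Ref. [4]. It limits how far their interpretation in terms of a few modes, and of a data-driven uncertainty, can be extended.

The last five tiers of Theorem 2 are proved for almost every grid, and we have not certified the particular NNPDF grid. It also remains open to find the rates of all eigenvalues on grids fine enough to resolve all 763 parameters.

## Appendix A. The tangent vectors at small initialisation

### A.1 Six families

Let $a_i$ be the rows of $A$, $c_j$ the columns of $C$, and $e_\nu$ the standard basis of $\mathbb R^k$. Set

$$
\xi=\sigma_1X,\qquad u_i=\tanh(a_i\cdot\xi),\qquad h_j=\sum_iB_{ji}u_i,\qquad g_i=\sum_jB_{ji}c_j .
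$$

Write $\omega_j=\tanh'(\sigma_2h_j)=1-\sigma_2^2h_j^2+O(\sigma_2^4)$. The columns of $J$ are the evaluations of

$$
\begin{aligned}
\partial_{b^{(3)}_\nu}f&=e_\nu, &
\partial_{W^{(3)}_{\nu j}}f&=e_\nu\tanh(\sigma_2h_j),\\
\partial_{b^{(2)}_j}f&=\sigma_3c_j\omega_j, &
\partial_{W^{(2)}_{ji}}f&=\sigma_3c_j\omega_ju_i,\\
\partial_{b^{(1)}_i}f&=\sigma_3\sigma_2(1-u_i^2)\sum_jB_{ji}c_j\omega_j,\qquad &
\partial_{W^{(1)}_{ip}}f&=\frac{\xi_p}{\sigma_1}\,\partial_{b^{(1)}_i}f .
\end{aligned}\tag{8}
$$

Call a column operation *admissible* if its matrix and the inverse stay bounded as $\gamma\to\infty$. We make three such operations.

1. Use the output biases to remove the constant terms from the other bias columns.
2. In the index $j$ of $W^{(2)}$, change to a basis consisting of $k$ vectors with $C\kappa=e_\nu$ and $n_2-k$ vectors in $\ker C$. This basis can be chosen rational in $C$ wherever the first $k$ columns of $C$ are independent.
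3. Use the columns with $C\kappa=e_\nu$ to cancel the term $\sigma_2e_\nu h_j$ in the $W^{(3)}$ columns. The multipliers are $O(\sigma_2/\sigma_3)$, which is bounded by (2).

Up to signs, we are left with the $k$ constants and the following families.

| Family | Number | Prefactor | Shape |
|---|---|---|---|
| E1 | $n_1$ | $\sigma_3\sigma_2$ | $g_iu_i^2$ |
| E2 | $n_2$ | $\sigma_3\sigma_2^2$ | $c_jh_j^2$ |
| O1 | $kn_1$ | $\sigma_3$ | $e_\nu u_i$ |
| O2 | $2n_1$ | $\sigma_3\sigma_2/\sigma_1$ | $g_i\,\partial u_i/\partial a_{ip}$ |
| O3 | $(n_2-k)n_1$ | $\sigma_3\sigma_2^2$ | $u_i\sum_j\kappa_jc_jh_j^2$, with $\kappa\in\ker C$ |
| O4 | $kn_2$ | $\sigma_2^3$ | not needed |

Each column is its prefactor times a function analytic in $(\sigma_2,\xi)$ near the origin. The *shape* is that function at $\sigma_2=0$. The functions vanish at $\xi=0$, and are even in $\xi$ for E1–E2 and odd for O1–O4. Within each parity, the prefactors are non-increasing down the table.

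### A.2 From ranks to eigenvalues

**Lemma 6.** *Suppose that admissible operations turn $R$ columns of $J$ into $s_r(v_r+o(1))$, with $s_1\ge\dots\ge s_R>0$ and fixed independent vectors $v_r$. Suppose that the other columns become $O(s)$, with $s\le s_R$. Then $\lambda_r\asymp s_r^2$ for $r\le R$, and all other eigenvalues are $O(s^2)$. If $s\ll s_R$, the leading $R$-dimensional eigenspace converges to the span of the $v_r$.*

*Proof.* Admissible operations change singular values by bounded factors. The first $r$ columns have least singular value at least a constant times $s_r$. Deleting the first $r-1$ columns leaves a matrix of norm $O(s_r)$, and deleting the first $R$ leaves one of norm $O(s)$. The min–max principle gives the eigenvalues.

Each $v_r+o(1)$ equals $J\theta$ for some $\|\theta\|=O(1/s_R)$. Its component outside the leading eigenspace is therefore $O(s/s_R)$. ∎

Now fix a parity and list its columns in the order of the table. Let $F_r$ be the family and $p_r$ the prefactor of the $r$-th column. List the non-constant monomials $e_\nu\xi^\alpha$ of that parity by increasing degree, and let $d_r$ be the degree of the $r$-th. Write $\mathrm{rk}(d,F)$ for the rank of the shapes in all families up to $F$, truncated at degree $d$.

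**Lemma 7.** *Suppose that $\mathrm{rk}(d_r,F_r)\ge r$ for all $r\le R$. Then admissible operations turn the first $R$ columns into*

$$
p_r\sigma_1^{d_r}\big(v_r(X)+o(1)\big),
$$

*where the $v_r\in\mathcal P^k_{d_r}$ are independent polynomials. Any other columns become $O(p_{R+1}\sigma_1^{d_{R+1}})$.*

*If $R=\mathrm{rk}(d_R,F_R)$, the $v_r$ of degree $d_R$ span the intersection of $\mathcal P^k_{d_R}$ with the span of the truncated shapes counted by this rank.*

*Proof.* Apply Gaussian elimination to the Taylor coefficients. After $r-1$ steps, the first $r-1$ monomials have been cleared from column $r$ and all later columns. By the rank assumption, some remaining shape in $F_r$ has a non-zero coefficient on a remaining monomial of degree $d_r$. Move both to position $r$, which changes neither $p_r$ nor $d_r$.

The pivot stays away from zero for small $\sigma_2$, so we can clear its monomial exactly from every later column $r'$. The multiplier is $O(p_{r'}/p_r)$, and the operation is admissible. The functions multiplying the prefactors remain analytic in $(\sigma_2,\xi)$.

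At the end, column $r\le R$ has no term of degree below $d_r$, and the remaining columns have none below $d_{R+1}$. Substituting $\xi=\sigma_1X$ gives the stated orders. The first $R$ shapes are in echelon form, which proves independence. If $R=\mathrm{rk}(d_R,F_R)$, their truncations are an echelon basis of the whole truncated span, which proves the last claim. ∎

### A.3 Generic ranks and proof of Theorem 1

We use three elementary facts.

**F1.** Every odd Taylor coefficient of tanh is non-zero. Consequently, $\varphi\mapsto\big(a\mapsto\varphi(\tanh(a\cdot\xi))\big)$ is an isomorphism from the functionals on odd Taylor coefficients of degree at most $d$ to the odd polynomials in $a$ of degree at most $d$. In particular, the truncations of $\tanh(a\cdot\xi)$ span the odd polynomials. Likewise, those of $\tanh'(a\cdot\xi)$ span the even polynomials, and those of $\tanh^2(a\cdot\xi)$ span the even polynomials without constant term.

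**F2.** Suppose that an analytic family of vectors, with connected parameter domain, spans a finite-dimensional space. Then almost every member lies outside any given proper subspace. Adding independent generic members therefore raises the rank by one each time, until it is full.

**F3.** The truncated shapes are rational in the seed. A lower bound on their rank that holds for one seed in their domain therefore holds for almost every seed.

Let $H=\mathrm{span}\{u_i\}$. By F1 and F2, for almost every $A$,

$$
H\text{ truncated at degree }2j+1\text{ has dimension }\min\{n_1,(j+1)(j+2)\}. \tag{9}
$$

The even shapes need more care, because $B$ and $C$ enter both families.

**Lemma 8.** *Assume (1) and $m(m+1)\le n_1$. Fix a subspace $\mathcal K\subseteq\mathcal P_4\oplus\mathcal P_6\oplus\dots\oplus\mathcal P_{2m}$, with $\mathcal K=0$ if $m=1$. Let $\mathcal Q=(\mathcal P_2\oplus\mathcal P_4\oplus\dots\oplus\mathcal P_{2m})/\mathcal K$ have dimension $D$. For almost every seed, the shapes of E1 have rank $\min\{n_1,kD\}$ in $\mathcal Q^k$. Together with those of E2, they have rank $\min\{n_1+n_2,kD\}$.*

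*Proof.* By F3 it suffices to construct one seed. Split the first hidden layer into $k$ groups $I_\nu$ whose sizes differ by at most one. Each group has at least two neurons. For $\nu\le k$, take $c_\nu=e_\nu$ and $h_\nu=\sum_{i\in I_\nu}\zeta_iu_i$, with $A$ and $\zeta$ generic.

By F1 and F2, the $u_i^2$ with $i\in I_\nu$ have rank $\min\{|I_\nu|,D\}$ in $\mathcal Q$. Together with $h_\nu^2$ they have rank $\min\{|I_\nu|+1,D\}$. To see this, specialise to $h_\nu=u_i+u_{i'}$. The quadratic parts of $u_i^2$, $u_{i'}^2$ and $h_\nu^2$ are independent, and F2 applies to the other neurons of the group.

For $j>k$, take $c_j=\eta\bar c_j$ and divide the corresponding shape by $\eta$. As $\eta\to0$, we have $g_i\to\zeta_ie_\nu$ for $i\in I_\nu$. Since the groups are balanced, E1 has limiting rank $\min\{n_1,kD\}$. Adding the first $k$ shapes of E2 gives $\min\{n_1+k,kD\}$.

The other shapes are $\bar c_jh_j^2$, with $\bar c_j\in\mathbb R^k$ and $h_j\in H$ free. By (9), the truncation of $h_j$ at degree $2m-1$ can be any odd polynomial. Polarisation shows that such shapes span $\mathcal Q^k$, so F2 gives the stated total rank. Both ranks persist for small $\eta\ne0$. ∎

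*Proof of Theorem 1.* For the odd columns, (9) allows us to apply Lemma 7 with $R=k(m+1)(m+2)$, using O1 alone. This gives a basis of $\mathcal P^k_{2j+1}$ at scale $\sigma_3\sigma_1^{2j+1}$ for each $j\le m$. The other odd columns are $O(\sigma_3\sigma_1^{2m+3})$.

For the even columns, use Lemma 8 with $\mathcal K=0$ at each degree $2j\le2m$. Lemma 7 then applies with $R=\min\{n_1+n_2,km(m+2)\}$. Degree $2j$ occupies the positions $k(j^2-1)<r\le kj(j+2)$. Of these, $\mu_j(n_1)$ belong to E1 and $\mu_j(n_1+n_2)-\mu_j(n_1)$ to E2. Any remaining even column is $O(\sigma_3\sigma_2\sigma_1^{2m+2})=O(\sigma_3\sigma_1^{2m+3})$.

These polynomials and the constants are independent, and they remain so on the grid by (4). By (2), all their scales are much larger than $\sigma_3\sigma_1^{2m+3}$. Sort them by scale and apply Lemma 6 at each gap. ∎

### A.4 Proof of Theorem 2

The numbers of odd monomials $e_\nu\xi^\alpha$ up to degrees $1,3,\dots,13$ are

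$$
16,\ 48,\ 96,\ 160,\ 240,\ 336,\ 448.
$$

The families O1, O2 and O3 end at positions 200, 250 and 550. Equation (9) verifies the hypothesis of Lemma 7 for $r\le200$. We now prove that, for almost every seed,

$$
\mathrm{rk}(9,\mathrm{O2})=240,\qquad \mathrm{rk}(11,\mathrm{O2})=250,\qquad \mathrm{rk}(11,\mathrm{O3})=336. \tag{10}
$$

**The first-layer weights.** Split the 25 neurons into seven groups of three and one group of four. Choose $C=[\mathbb 1_8\ 0]$, and choose $B$ so that $g_i=e_\nu$ on group $\nu$. The shapes then split by output.

An odd polynomial of degree at most 9 can have any prescribed values and gradients at four pairwise non-proportional points $a_i$. Indeed, let $\ell_j$ be a non-zero linear form vanishing at $a_j$, and consider $q\prod_{j\ne i}\ell_j^2$ with $q$ odd of degree at most 3. Its value and gradient vanish at the other three points. At $a_i$ they are arbitrary: in coordinates $(y_1,y_2)$ with $a_i=(1,0)$, use combinations of $q=y_1,\ y_1^3,\ y_2$.

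By F1, the three functions $u_i$, $\partial u_i/\partial a_{i1}$ and $\partial u_i/\partial a_{i2}$, taken over all neurons of one group, are therefore independent at degree 9. Add the other $u_i$ using F2. At degree 9, each output reaches the full rank 30. At degree 11, where the full rank is 42, seven outputs have rank 31 and one has rank 33. This proves the first two equalities in (10).

**The second-layer non-linearity.** We claim that there are $A$ and $h\in H$ for which $H+h^2H$ has rank 42 when truncated at degree 11, and rank at least 48 when truncated at degree 13.

Write $[d,b]=\xi_1^{d-b}\xi_2^b$, and assign this monomial the weight $10d+b$. There are 25 odd monomials of weight at most 94: all those of degree at most 7, and $[9,b]$ for $b\le4$. Call their span $H_0$.

By F1 and F2, for generic $A$ the space $H$ has a basis consisting of these monomials plus terms of weight above 94. Replace each $a_i$ by $(\eta^{10}a_{i1},\eta^{11}a_{i2})$ and normalise the basis. As $\eta\to0$, it converges coefficientwise to the monomial basis of $H_0$. Rank is lower semicontinuous, so it suffices to prove the claim for $H_0$.

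Take $h=\xi_1+\xi_2^3$. Then

$$
h^2[d,b]=[d+2,b]+2[d+4,b+3]+[d+6,b+6].
$$

Modulo $H_0$ and terms of degree above 13, the calculation splits into blocks $b=0,\dots,12$ with coordinates

$$
\big([9,b-3],\ [11,b],\ [13,b+3]\big).
$$

The first coordinate is present for $b\ge8$, the second for $b\le11$, and the third for $b\le10$. The available vectors are:

| Product | Range | Coordinates |
|---|---|---|
| $h^2[9,b]$ | $0\le b\le4$ | $(0,1,2)$ |
| $h^2[7,b-3]$ | $3\le b\le10$ | $(1,2,1)$ |
| $h^2[5,b-6]$ | $6\le b\le11$ | $(2,1,0)$ |
| $h^2[3,b-9]$ | $9\le b\le12$ | $(1,0,0)$ |

In every block, these vectors project onto whichever of the first two coordinates are present. This gives rank 42 at degree 11. For $b=3,4,6,7,9,10$ they span the whole block, including the third coordinate. This gives six more dimensions at degree 13 and proves the claim.

Now take $C=[\mathbb 1_8\ \mathbb 1_8\ 0]$, with $h_j=0$ for $j\le8$ and $h_j=h$ for $9\le j\le16$. The vector $\kappa$ with $\kappa_{8+\nu}=1$, $\kappa_\nu=-1$ and other entries zero lies in $\ker C$, and gives the shapes $e_\nu h^2u_i$. The span of O1 and O3 therefore contains $\mathbb R^8\otimes(H+h^2H)$. By F3, this completes (10).

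Apply Lemma 7 to the odd columns with $R=\mathrm{rk}(13,\mathrm{O3})$. Treat all 45 even columns as in Theorem 1. Together with the constants, this gives 389 polynomials with the scales and degrees of tiers 1–12. It also gives polynomials of degree 13 at scale $\sigma_3\sigma_2^2\sigma_1^{13}$. All other columns are at most of this last order.

**Independence on the grid.** Let

$$
\mathcal S=\mathcal P_0\oplus\mathcal P_2\oplus\mathcal P_1\oplus\mathcal P_3\oplus\mathcal P_5\oplus\dots\oplus\mathcal P_{11},\qquad\dim\mathcal S=46 .
$$

The 389 polynomials span $\mathcal S^8\oplus\mathcal E_4$, where $\mathcal E_4\subset\mathcal P_4^8$ has dimension 21. Each element of $\mathcal E_4$ is the truncation at degree 4 of a combination of the even shapes.

No non-zero polynomial vanishes on the curve $(x,\log x)$. By F2, any fixed finite-dimensional space of polynomials is therefore evaluated with maximal rank on almost every grid. Fix a grid for which this holds for $\mathcal S$ and for $\mathcal S\oplus\mathcal P_4$. The latter has dimension 51 and maps onto $\mathbb R^N$, which is the fact used in Theorem 5(b).

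The space $\mathcal K=\{q\in\mathcal P_4:\mathrm{ev}(q)\in\mathrm{ev}(\mathcal S)\}$ has dimension $51-N\le2$. Apply Lemma 8 with $m=2$ and this $\mathcal K$. Since $kD\ge48$, the 45 even shapes remain independent modulo $\mathcal K^8$. Hence $\mathcal E_4\cap\mathcal K^8=0$, and the 389 polynomials are independent on the grid.

**The last tier.** Let $\psi$ range over combinations of the shapes in O1–O3, and $q$ over $\mathcal S^8$. Consider the linear map

$$
(\psi,q)\mapsto\big(\psi_{\le11},\ \mathrm{ev}(q+\psi_{13})\big)\in\mathbb R^{336}\oplus\mathbb R^{8N},
$$

where the subscripts select Taylor terms by degree.

For the special seed above, the first component is onto. Moreover, there is a six-dimensional space $\mathcal T\subset\mathcal P_{13}$ such that every element of $\mathcal T^8$ occurs as $\psi_{13}$ with $\psi_{\le11}=0$. The space $\mathcal S\oplus\mathcal T$ has dimension 52, and maps onto $\mathbb R^N$ for almost every grid. The displayed map is thus onto for one seed and one grid.

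Its minors are rational in the seed and analytic in the grid, so it is onto for almost every pair. By the last claim of Lemma 7, we can then choose $8N-389$ of the polynomials of degree 13 to complete a basis of $\mathbb R^{8N}$.

Finally, $(\sigma_1^{-2},\sigma_2^{-2},\sigma_3^{-2})=(13.5^\gamma,22.5^\gamma,14^\gamma)$, which orders the scales as in the table. Lemma 6 completes the proof. ∎

## Appendix B. The wide network

We prove Theorem 3. All limits and orders are in probability. The variances are $\sigma_1^2=2/(n+2)$, $\sigma_2^2=1/n$ and $\sigma_3^2=2/(n+k)$. Keep $\xi=\sigma_1X$ and set $z_j=\sigma_2h_j$. Split the Jacobian (8) into bias and weight columns as

$$
J=\big(J^{\rm b}(\xi),\ \sigma_1^{-1}J^{\rm w}(\xi)\big),
$$

where $J^{\rm b}$ is even and $J^{\rm w}$ is odd.

**Limit kernels.** For a standard normal $a\in\mathbb R^2$, let

$$
K_1=\mathbb E\,\tanh(a\cdot\xi)\tanh(a\cdot\xi'),\qquad
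\dot K_1=\mathbb E\,\tanh'(a\cdot\xi)\tanh'(a\cdot\xi').
$$

Let $Z$ be the centred Gaussian process with covariance $K_1$. Define $K_2$ and $\dot K_2$ in the same way, with $Z(\xi)$ in place of $a\cdot\xi$. At fixed $\xi,\xi'$, the usual NTK computation [2] gives

$$
\begin{aligned}
J^{\rm b}(\xi)J^{\rm b}(\xi')^T&\to(1+2\dot K_2+2\dot K_2\dot K_1)\,\mathbb 1_k,\\
J^{\rm w}(\xi)J^{\rm w}(\xi')^T&\to(2K_2+4\dot K_2K_1+2\dot K_2\dot K_1\,\xi\cdot\xi')\,\mathbb 1_k .
\end{aligned}\tag{11}
$$

For layers 2 and 3 this is the law of large numbers, since the $z_j$ are independent Gaussian processes given $A$.

The first-layer biases contribute $W^{(3)}T\,W^{(3)T}$, where $T$ is independent of $W^{(3)}$ and $\|T\|\le\|W^{(2)}\|^2=O(1)$. Its conditional variance is $O(1/n)$, so it equals $\sigma_3^2(\mathrm{tr}\,T)\mathbb 1_k+o(1)$. Here

$$
\frac{\mathrm{tr}\,T}n=\frac1n\sum_j\tanh'(z_j(\xi))\tanh'(z_j(\xi'))\ \frac1n\sum_iB_{ji}^2\tanh'(a_i\cdot\xi)\tanh'(a_i\cdot\xi').
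$$

Each inner average tends to $\dot K_1$ in mean square, so the expression tends to $\dot K_2\dot K_1$. The first-layer weights contribute the same term multiplied by $\xi\cdot\xi'$. This proves (11).

**Taylor coefficients.** Every $\xi$-derivative of $u_i$ and $z_j$ has all moments bounded uniformly in $n$ and $\xi$. For $z_j$ this follows by conditioning on $A$. Differentiate (8), average first over $C$, and use the Cauchy–Schwarz inequality. For each $\alpha$, this gives

$$
\mathbb E\|\partial^\alpha J^{\rm b}(\xi)\|_F^2+\mathbb E\|\partial^\alpha J^{\rm w}(\xi)\|_F^2=O(1),\qquad|\xi|\le2 .
$$

Sobolev's inequality, summed over the entries, gives the same bound for the supremum over $|\xi|\le1$. The kernels are therefore tight in every $C^r$, and (11) holds with all derivatives.

Stack the Taylor coefficients of $(J^{\rm b},J^{\rm w})$ up to degree $2m+1$, in order of degree, into a matrix $\mathcal J$. We have shown that $\mathcal J\mathcal J^T\to G\otimes\mathbb 1_k$ for a deterministic matrix $G$, whose even and odd blocks do not mix.

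The matrix $G$ is positive definite. Each summand in (11) is a positive semi-definite kernel, so it suffices to check $K_2$ for the odd block and $\dot K_2$ for the even block. By F1, the odd Taylor coefficients of $Z$ up to degree $2m+1$ form a non-degenerate Gaussian vector. Suppose that a functional $\varphi$ on the odd coefficients satisfies $\varphi(\tanh Z)=0$ almost surely. This expression is a polynomial in the coefficients of $Z$, so it vanishes identically. Taking $Z=a\cdot\xi$ and using F1 gives $\varphi=0$. The same argument with $\tanh'$ treats the even block.

**The flat limit.** Let $E$ evaluate the monomials $e_\nu X^\alpha$, $|\alpha|\le2m+1$, on the grid. It is injective by (4). Let $D$ be diagonal, with entries $\sigma_1^{2\lfloor|\alpha|/2\rfloor}$. Taylor's theorem gives

$$
J=ED\mathcal J+O(\sigma_1^{2m+2}).
$$

The block of $D$ with entry $\sigma_1^{2j}$ covers degrees $2j$ and $2j+1$, and has size $k(4j+3)$.

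Write $E=QR$, where $Q$ has orthonormal columns and $R$ is upper triangular. Then $D^{-1}RD$ converges to the block-diagonal part of $R$, which is invertible. The lower-triangular Cholesky factor $\Lambda_n$ of $(D^{-1}RD)\mathcal J\mathcal J^T(D^{-1}RD)^T$ therefore has an invertible deterministic limit. Let $\Lambda_0$ be the block-diagonal part of that limit.

The non-zero singular values of $ED\mathcal J$ are those of

$$
D\Lambda_n=(D\Lambda_nD^{-1})D=(1+o(1))\,\Lambda_0D .
$$

In tier $j$ they are thus $\sigma_1^{2j}(1+o(1))$ times the singular values of the $j$-th block of $\Lambda_0$. Each block has the form $(\,\cdot\,)\otimes\mathbb 1_k$, which gives the groups of $k$.

The remainder $O(\sigma_1^{2m+2})$ is negligible against these singular values and bounds all the others. The leading eigenspace therefore converges to the range of $E$, which is $\mathcal P^k_{\le2m+1}$.

Finally, near the origin the two kernels in (11) have leading terms $5$ and $8\,\xi\cdot\xi'$. Since $\xi\cdot\xi'=\sigma_1^2X\cdot X'$, this proves (6). ∎
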